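\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SL}{\hat{\Sigma}^{\mathrm{LCOC}}}

\title{\bf A Short Consistency Proof for the Leave-Cluster-Out Crossfit Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leave-cluster-out crossfit (LCOC) variance estimator is consistent in a linear model with clustered errors even when the number of controls is proportional to the sample size (Ng, 2022). We give a short, self-contained proof of this theorem. A quadratic form minus an independent copy of itself factors as a difference of squares, and exchanging a cluster between the two copies changes the sign of a single term. This observation replaces all the variance calculations for products of errors. It also proves more: the errors need only $2+\delta$ moments instead of four. Unbiasedness of the estimator and asymptotic normality of OLS are obtained with the same tools.
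\end{abstract}

\section{Introduction}

The cluster-robust standard error of Liang and Zeger (1986) substitutes regression residuals for errors. With many controls, the residuals remain distorted however large the sample is. Cattaneo, Jansson and Newey (2018), CJN hereafter, analyze this problem for heteroskedastic errors, and D'Adamo (2019) does so for clustered errors. Kline, Saggio and S{\o}lvsten (2020) and Jochmans (2018, 2022) remove the bias by multiplying each outcome by a leave-out residual. Ng (2022) studies the cluster version, the LCOC estimator. The main result of that paper, its Theorem 3.4, is consistency in the framework of CJN.

The proofs of Jochmans (2018) and Ng (2022) split the estimation error into a linear term, a sum of products within clusters, and a sum of products across clusters. They then compute three variances. Most of the work goes into the third, where one must find which products of four errors have nonzero mean and bound the two double sums that survive. Jing and Mikusheva (2026) organize such an argument compactly, for a different estimator, through a Frobenius norm. They too separate the two kinds of products and assume fourth moments. One could instead quote a variance bound for quadratic forms, such as that of Bryson, Vershynin and Zhao (2021), but the separation then takes place inside its proof. Anatolyev and Ng (2026) extend the LCOC theory to growing clusters.\footnote{We know that article only through the accounts in Koles\'ar et al.\ (2026) and Halkiewicz (2026). We have not compared proofs with it and do not claim its results on growing clusters.}

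Our goal is to prove Ng's theorem without computing the variance of a quadratic form at all. If $A$ is symmetric and $u^*$ is an independent copy of the error vector $u$, then
\[
u'Au-u^{*\prime}Au^*=(u-u^*)'A(u+u^*).
\]
Exchanging a cluster between $u$ and $u^*$ leaves the sum unchanged and reverses the sign of that cluster in the difference. The right side is therefore a sum over clusters with independent random signs, and the Cauchy--Schwarz inequality bounds it. Products within and across clusters are never separated, and no fourth moment of the errors appears. The proof consequently covers cases where the estimator has infinite variance.

The probabilistic devices are classical. Symmetrization is treated in Ledoux and Talagrand (1991, Chapter 6). The difference of squares is familiar from Gaussian decoupling (see de la Pe\~na and Gin\'e, 1999). Extracting the largest summand after symmetrizing is a step used by Rudelson (1999). Weak laws for quadratic forms without fourth moments are also known (Yaskov, 2015). On the algebraic side, we write the estimator with a block diagonal matrix as in Koles\'ar et al.\ (2026, equation (2.2)). Our contribution is the short proof that results from combining these ideas. No result of these papers is assumed.

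Section 2 fixes notation and states the inequality on which the proof rests. Section 3 gives the assumptions and the theorems, numbered as in Ng (2022). Section 4 shows by example that two of the assumptions cannot be dropped, and Section 5 concludes. Proofs are in the appendix. The whole consistency proof consists of A.1, A.3 and A.4.

\section{Error of a Quadratic Form}

\subsection{OLS Estimator}

Let $G$ be a partition of $\{1,\ldots,n\}$ into clusters and let $m=\max_{g\in G}|g|$. A subscript $g$ selects the rows in cluster $g$, and a subscript $g,g$ selects a diagonal block. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the \emph{Frobenius} norm of a matrix.

The model is
\[
y=\mu+u,\qquad \mu=X\beta+W\gamma ,
\]
where $X$ is $n\times r$ with $r$ fixed, and $W$ is $n\times k$ with $k$ allowed to grow. Let $\mathcal X_n$ collect the entries of $X$, and let $\mathcal W_n$ be a collection of variables that includes those of $W$. We write $\E_n$ for expectation given $(\mathcal X_n,\mathcal W_n)$ and $\E_W$ for expectation given $\mathcal W_n$. We maintain that $\E_nu=0$ and that $\Omega=\E_nuu'$ is block diagonal with blocks $\Omega_g$.

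Put $\tilde X=(W,X)$. Let $M$ and $\tilde M$ be the orthogonal projections off the column spaces of $W$ and $\tilde X$. With $\hat v=MX$, define
\[
\hat\Gamma=\frac1n\hat v'\hat v,\qquad
\Sigma=\frac1n\hat v'\Omega\hat v=\frac1n\sum_{g\in G}\hat v_g'\Omega_g\hat v_g .
\]
When $\hat\Gamma$ is invertible, the OLS estimator is $\hat\beta=(\hat v'\hat v)^{-1}\hat v'y$, and $\sqrt n(\hat\beta-\beta)$ has conditional variance $\Psi=\hat\Gamma^{-1}\Sigma\hat\Gamma^{-1}$. The matrix to be estimated is $\Sigma$.

\subsection{Finite Sample Error Bound}

Let $z\in\mathbb R^n$ have mean zero, finite second moments and independent blocks $z_g$. Define
\[
\sigma_z^2=\lambda_{\max}(\E zz'),\qquad \rho_z^2=\E\max_{g\in G}\|z_g\|^2 .
\]
Linear functions of $z$ are controlled by $\sigma_z$: for any nonrandom matrix $B$ with $n$ columns,
\begin{equation}\label{lin}
\E\|Bz\|^2=\tr\big(B\,\E[zz']\,B'\big)\le\sigma_z^2\|B\|^2 .
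\end{equation}
Quadratic functions cost one more factor.

\begin{thm}\label{quad}
For every nonrandom $n\times n$ matrix $A$,
\[
\E\,\big|z'Az-\E z'Az\big|\le 3\,\rho_z\,\sigma_z\,\|A\| .
\]
\end{thm}

Both constants are easy to bound. Suppose $\E|z_i|^q\le K^q$ for all $i$ and some $q\ge2$. Then $\E\|z_g\|^q\le(mK)^q$ by Minkowski's inequality. Since $\E zz'$ is block diagonal and a maximum is at most a sum,
\begin{equation}\label{mom}
\sigma_z\le\max_g\big(\E\|z_g\|^2\big)^{1/2}\le mK,\qquad
\rho_z\le\Big(\sum_g\E\|z_g\|^q\Big)^{1/q}\le mKn^{1/q}.
\end{equation}

\section{General Framework}

Let $x_i'$, $w_i'$ and $\hat v_i'$ be the rows of $X$, $W$ and $\hat v$. As in CJN, decompose
\[
X=W\alpha+Q+V,\qquad V=X-\E_WX,\qquad Q=\E_WX-W\alpha ,
\]
where $\alpha=(\sum_i\E w_iw_i')^{-1}\sum_i\E w_ix_i'$. With $\tilde Q=MQ$ and $\tilde V=MV$, we have $\hat v=\tilde Q+\tilde V$. Finally, put
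\[
\bar\Gamma=\frac1n\E_W\tilde V'\tilde V,\qquad
\lambda=\min_{g\in G}\lambda_{\min}(\tilde M_{g,g}).
\]

{\bfseries Assumption 1}
\begin{quote}
$m=O(1)$. The blocks $u_g$ are independent given $(\mathcal X_n,\mathcal W_n)$, and the blocks $V_g$ are independent given $\mathcal W_n$.
\end{quote}

Ng (2022) prints both requirements as conditional on $(\mathcal X_n,\mathcal W_n)$. Under that conditioning $V$ is constant, so the second would be empty. The version above is the one needed by the lemmas which that paper takes from CJN and Jochmans. Section 4.1 shows that consistency is false under the empty reading.

{\bfseries Assumption 2}
\begin{quote}
$\Pr(\lambda_{\min}(W'W)>0)\to1$, $\limsup k/n<1$, and for some fixed $q>2$,
\[
\max_i\E_n|u_i|^q+\max_i\E_W\|V_i\|^4+\frac1{\lambda_{\min}(\Omega)}+\frac1{\lambda_{\min}(\bar\Gamma)}=O_p(1).
\]
\end{quote}

Ng's assumption is the case $q=4$. Consistency uses only the two upper bounds on moments.

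{\bfseries Assumption 3}
\begin{quote}
$\E_nu=0$, $\E\|Q\|^2=O(n)$, and $\max_i\|\hat v_i\|=o_p(\sqrt n)$.
\end{quote}

The last two conditions enter only the proof of asymptotic normality.

{\bfseries Assumption 4}
\begin{quote}
i. $\Pr(\lambda>0)\to1$.\\
ii. $1/\lambda=O_p(1)$.\\
iii. $\sum_i\|\tilde Q_i\|^4=O_p(n)$.\\
iv. $\max_i|\mu_i|=o_p(\sqrt n)$.
\end{quote}

These are Ng's conditions for variance estimation. In particular, the conditional means $\mu_i$ may be unbounded.

\subsection{Theoretical Results}

The first result explains why $\Sigma$ is the target. It is not used in proving the other two.

\begin{thm}[Asymptotic normality]\label{clt}
Under Assumptions 1--3, the matrices $\hat\Gamma$, $\Sigma$ and their inverses are $O_p(1)$, and
\[
\Psi^{-1/2}\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_r).
\]
\end{thm}

\begin{defn}[LCOC estimator]
Let $\hat\theta_{-g}$ be a least squares coefficient of $y$ on $\tilde X$ in the sample without cluster $g$, and let $\check u_g=y_g-\tilde X_g\hat\theta_{-g}$. Then
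\[
\SL=\frac1{2n}\sum_{g\in G}\hat v_g'\big(y_g\check u_g'+\check u_gy_g'\big)\hat v_g .
\]
The estimator \emph{exists} if every $\check u_g$ is uniquely determined. This is equivalent to $\lambda>0$ (Lemma \ref{del}). Otherwise we set it to zero.
\end{defn}

This is the estimator analyzed in Appendices A.3 and A.4 of Ng (2022), in symmetric form. The definition displayed in the body of that paper differs from the one in its proofs: it has $\hat v_i\hat v_i'$ for $\hat v_i\hat v_j'$, omits the factor $1/2$, and leaves the cluster out only in estimating $\beta$. We follow the proofs.

\begin{thm}[Unbiasedness]\label{unb}
On the event that $\SL$ exists, $\E_n\SL=\Sigma$.
\end{thm}

\begin{thm}[Consistency]\label{con}
Under Assumptions 1--4,
\[
\SL=\Sigma+o_p(1).
\]
\end{thm}

The proof gives a finite sample bound. On $\{\lambda>0\}$, every entry satisfies
\begin{equation}\label{bound}
\E_n\big|\SL_{jl}-\Sigma_{jl}\big|\le
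\frac{\sigma_u}{\lambda}\cdot
\frac{\max_g\|\mu_g\|+3\rho_u}{\sqrt n}\cdot
\Big(\frac1n\sum_{g\in G}\|\hat v_g\|^4\Big)^{1/2},
\end{equation}
where $\sigma_u$ and $\rho_u$ are computed under $\E_n$. The middle factor asks the same of the means and of the errors: the largest cluster norm must be small relative to $\sqrt n$. By Slutsky's theorem, Theorem \ref{clt} remains true under Assumptions 1--4 with $\SL$ in place of $\Sigma$.

\section{Illustration}

Both examples have clusters of size one and $r=k=1$.

\subsection{Dependent Regressors}

Let all the $x_i$ equal one common random sign $\epsilon$, and let the $u_i$ be independent standard normal variables, independent of $\epsilon$. Take $\beta=0$, $\gamma=1$, $L=\lfloor n^{2/5}\rfloor$ and
\[
W=(L,\underbrace{1,\ldots,1}_{L^2},0,\ldots,0)' .
\]
Then $Q=0$, $V=X$ and $\hat v_i=\epsilon\{1-w_i(L+1)/(2L)\}$. Hence $|\hat v_1|=(L-1)/2$, $|\hat v_i|\le1$ for $i\ge2$, and $\Sigma=\hat\Gamma=\bar\Gamma\to1$. Since $\tilde M_{ii}=1-w_i^2/\|W\|^2-\hat v_i^2/\|\hat v\|^2$, we have $\lambda\to1/2$. Every assumption holds except independence of the $V_i$ given $\mathcal W_n$.

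By Lemma \ref{del}, $\check u_i\sim\mathcal N(0,1/\tilde M_{ii})$. The terms $i\ge2$ of $\SL=n^{-1}\sum_i\hat v_i^2y_i\check u_i$ therefore sum to $O_p(1)$. The first term is $(L-1)^2(L+u_1)\check u_1/(4n)$, and $L^3/n\to\infty$. Thus $|\SL|\to\infty$ in probability.

\subsection{Errors with Only Bounded Variances}

Let the $x_i$ be independent random signs, with $w_i=1$ and $\beta=\gamma=0$. Independently of each other and of $X$, let the $u_i$ equal $n$ or $-n$ with probability $1/(2n^2)$ each, and zero otherwise. All the assumptions hold with $q=2$, and $\Sigma=\hat\Gamma\to1$ in probability. But $y=0$, and so $\SL=0$, with probability at least $1-1/n$. Hence $q>2$ cannot be relaxed to $q=2$.

\section{Conclusion}

Consistency of the LCOC estimator follows from exchanging clusters between two copies of the errors. The argument needs no variance formula for a quadratic form, and it lowers the moment requirement on the errors from four to any order above two. It gives up something in the rate, about which Ng's theorem makes no claim. When $q=4$, it bounds the centered quadratic term by $O_p(n^{-1/4})$, whereas the longer variance calculation gives $O_p(n^{-1/2})$.

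\appendix
\section{Proofs of results}

We use the conditional Markov inequality in the form $\Pr(|Z|>t)\le\E\min\{1,\E[|Z|\mid\mathcal F]/t\}$. It shows that $Z$ is $O_p(1)$, or $o_p(1)$, whenever $\E[|Z|\mid\mathcal F]$ is.

\subsection{Proof of Theorem \ref{quad}}

We may take $A$ symmetric, since $(A+A')/2$ has the same quadratic form and no larger norm. Let $z^*$ be an independent copy of $z$, and put $d=z-z^*$ and $s=z+z^*$. Then
\[
z'Az-z^{*\prime}Az^*=d'As=\sum_g t_g,\qquad t_g=d_g'(As)_g .
\]
Exchanging $z_g$ with $z_g^*$ preserves the law of $(z,z^*)$ and leaves $s$ unchanged. It reverses the sign of $t_g$ and alters no other term. So $\sum_gt_g$ has the same law as $\sum_g\epsilon_gt_g$, where the $\epsilon_g$ are fair signs independent of each other and of $(z,z^*)$. Therefore
\begin{align*}
\E\,\big|z'Az-\E z'Az\big|
&\le\E\Big|\sum_gt_g\Big|=\E\Big|\sum_g\epsilon_gt_g\Big|
&&\text{Jensen over }z^*\\
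&\le\E\Big(\sum_gt_g^2\Big)^{1/2}
&&\text{Jensen over the signs}\\
&\le\E\Big[\max_g\|d_g\|\cdot\|As\|\Big]
&&|t_g|\le\|d_g\|\,\|(As)_g\|\\
&\le2\rho_z\cdot\sqrt2\,\sigma_z\|A\|
&&\text{Cauchy--Schwarz.}
\end{align*}
The last line uses $\|d_g\|\le\|z_g\|+\|z_g^*\|$, the identity $\E\|As\|^2=2\E\|Az\|^2$, and \eqref{lin}. Finally, $2\sqrt2<3$. \qed

\subsection{Proof of Theorem \ref{clt}}

Fix $c\in\mathbb R^r$, put $z=Vc$, and condition on $\mathcal W_n$. By \eqref{mom} with exponent four, $\sigma_z=O_p(1)$ and $\rho_z=O_p(n^{1/4})$. Now
\[
n\,c'\hat\Gamma c=z'Mz+2c'Q'Mz+c'Q'MQc .
\]
Since $\|M\|\le\sqrt n$, Theorem \ref{quad} gives $z'Mz=n\,c'\bar\Gamma c+O_p(n^{3/4})$. Since $\|Q\|^2=O_p(n)$, \eqref{lin} gives $c'Q'Mz=O_p(\sqrt n)$. By polarization,
\[
\hat\Gamma=\bar\Gamma+Q'MQ/n+o_p(1).
\]
The first two terms are positive semidefinite, with traces at most $\max_i\E_W\|V_i\|^2$ and $\|Q\|^2/n$. Also $\bar\Gamma^{-1}=O_p(1)$. Thus $\hat\Gamma$ and $\hat\Gamma^{-1}$ are $O_p(1)$. So are $\Sigma$ and $\Sigma^{-1}$, because $\lambda_{\min}(\Omega)\hat\Gamma\preceq\Sigma\preceq\sigma_u^2\hat\Gamma$ and $\sigma_u=O_p(1)$ by \eqref{mom}.

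Work on the event that the inverses exist, whose probability tends to one. Take $\|c\|=1$ and $\ell=\hat\Gamma^{-1}\Psi^{-1/2}c$. Then $\ell'\Sigma\ell=1$, so $\|\ell\|=O_p(1)$, and
\[
c'\Psi^{-1/2}\sqrt n(\hat\beta-\beta)=\sum_g\eta_g,\qquad \eta_g=\ell'\hat v_g'u_g/\sqrt n .
\]
Given $(\mathcal X_n,\mathcal W_n)$, the $\eta_g$ are independent and centered, with variances summing to one. Moreover,
\[
\sum_g\E_n|\eta_g|^q\le\|\ell\|^q\,\max_g\E_n\|u_g\|^q\,
\Big(\frac{\max_g\|\hat v_g\|}{\sqrt n}\Big)^{q-2}\tr\hat\Gamma=o_p(1).
\]
Every subsequence has a further subsequence along which this bound tends to zero almost surely. Along it, Lyapunov's central limit theorem shows that the conditional distribution function of $\sum_g\eta_g$ converges almost surely to the standard normal one. Bounded convergence and the Cram\'er--Wold device complete the proof. \qed

\subsection{Proof of Theorem \ref{unb}}

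We first verify the standard formula for deleted residuals.

\begin{lem}\label{del}
We have $\tilde M_{g,g}\check u_g=(\tilde Mu)_g$. The residual $\check u_g$ is uniquely determined if and only if $\tilde M_{g,g}$ is invertible.
\end{lem}

\emph{Proof.} Write $y-\tilde X\hat\theta_{-g}=e+f$, where $e$ vanishes outside $g$ and $f$ vanishes on $g$. The normal equations say $\tilde X'f=0$. Applying $\tilde M$ thus gives $\tilde Mu=\tilde Me+f$, and block $g$ of this equation is the formula. It determines $\check u_g$ when $\tilde M_{g,g}$ is invertible. If $\tilde M_{g,g}$ is singular, some nonzero $h$ supported on $g$ has $\|\tilde Mh\|^2=h_g'\tilde M_{g,g}h_g=0$. Then $h=\tilde X\theta$ for some $\theta$, and $\hat\theta_{-g}+\theta$ is a least squares coefficient with a different $\check u_g$. \qed

Now let $\lambda>0$, and let $a$ and $b$ be columns $j$ and $l$ of $\hat v$. Then $\SL_{jl}=(T_{jl}+T_{lj})/2$, where $T_{jl}=n^{-1}\sum_g(a_g'y_g)(b_g'\check u_g)$. Let $D$ be block diagonal with blocks
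\[
D_g=\frac1n\,a_gb_g'\tilde M_{g,g}^{-1}.
\]
By the lemma,
\begin{equation}\label{rep}
T_{jl}=y'D\tilde Mu=\mu'D\tilde Mu+u'D\tilde Mu .
\end{equation}
As $D$ and $\Omega$ are block diagonal,
\[
\E_nT_{jl}=\tr(D\tilde M\Omega)=\sum_g\tr(D_g\tilde M_{g,g}\Omega_g)
=\frac1n\sum_ga_g'\Omega_gb_g=\Sigma_{jl}.
\]
The theorem follows because $\Sigma$ is symmetric. \qed

\subsection{Proof of Theorem \ref{con}}

\subsubsection{A Lemma on the Design}

Ng (2022) quotes the next fact from Jochmans (2022). We prove it directly.

\begin{lem}\label{des}
$\sum_g\|\hat v_g\|^4=O_p(n)$.
\end{lem}

\emph{Proof.} Each entry of $\tilde V$ has the form $\sum_g\xi_g$ with $\xi_g=c_g'z_g$, where $z$ is a column of $V$ and $c$ is a column of $M$. Given $\mathcal W_n$, the $\xi_g$ are independent and centered. Since $|\xi_g|\le\|c_g\|\,\|V_g\|$ and $\sum_g\|c_g\|^2\le1$,
\[
\E_W\Big(\sum_g\xi_g\Big)^4\le3\sum_{g,h}\E_W\xi_g^2\xi_h^2
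\le3\Big(\sum_g(\E_W\xi_g^4)^{1/2}\Big)^2\le3\max_g\E_W\|V_g\|^4 .
\]
The last bound is $O_p(1)$ and is the same for all entries, so $\sum_i\|\tilde V_i\|^4=O_p(n)$. Now use Assumption 4(iii) and $\sum_g\|\hat v_g\|^4\le8m\sum_i(\|\tilde Q_i\|^4+\|\tilde V_i\|^4)$. \qed

\subsubsection{Main Proof}

Condition on $(\mathcal X_n,\mathcal W_n)$ with $\lambda>0$. Apply \eqref{lin} to the first term of \eqref{rep} and Theorem \ref{quad} to the second. Multiplication by the projection $\tilde M$ does not increase norms, so
\[
\E_n|T_{jl}-\Sigma_{jl}|
\le\sigma_u\|\mu'D\|+3\rho_u\sigma_u\|D\|
\le\sigma_u\Big(\max_g\|\mu_g\|+3\rho_u\Big)\|D\| .
\]
Here $\|D\|^2=\sum_g\|D_g\|^2\le(n\lambda)^{-2}\sum_g\|\hat v_g\|^4$. Averaging over $T_{jl}$ and $T_{lj}$ gives \eqref{bound}.

By \eqref{mom}, $\sigma_u=O_p(1)$ and $\rho_u=O_p(n^{1/q})=o_p(\sqrt n)$. The three factors in \eqref{bound} are therefore $O_p(1)$, $o_p(1)$ and $O_p(1)$, by Assumption 4(ii), Assumption 4(iv) and Lemma \ref{des} respectively. Since $\Pr(\lambda>0)\to1$ and $r$ is fixed, the conditional Markov inequality yields $\SL=\Sigma+o_p(1)$. \qed

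\end{document}
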